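# A short proof of universal consistency for regression estimation in point process models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Döhler and Rüschendorf that least squares estimators over sieves generated by a VC-class are universally strongly consistent for random sampling processes. The proof rests on one exponential moment bound, which holds directly for square integrable responses and is derived from Sauer's lemma and Jensen's inequality. It uses no truncation, covering numbers or chaining. It also gives an explicit sieve and removes the moment condition on the number of points.

Keywords: nonparametric regression, point process models, universal consistency, sieves, symmetrization

## 1 Introduction

This paper is concerned with least squares estimation of a regression function from a sample of point processes. Döhler and Rüschendorf (2003, Theorem 2.1) showed that a suitable sieve makes this estimator universally strongly consistent, provided the number of points has a finite moment of some order $r>6$. They reduce the problem to bounded responses by truncation, estimate covering numbers of the loss class, and bound the moments of a random entropy integral. A maximal inequality of Pollard (1990), which is based on chaining, and a diagonal argument then produce the sieve.

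We know of no other published proof of this theorem. One can shorten the argument by pooling all points and following the fixed sample theory of Lugosi and Zeger (1995); see also Györfi, Kohler, Krzyżak, and Walk (2002). That route still requires a truncation theorem, a deviation inequality in terms of covering numbers, a covering bound for VC-classes, and rules that transfer this bound to the loss class. The uniform laws of Francisci and Vidyashankar (2024) for more general point processes also use entropy methods, and they concern uniformly bounded classes.

We pool the points as well, but replace the remaining steps by two observations. First, the quadratic loss, less the term $y^2$, is exactly a mixture of functions $1_{A\cap B}(x)$ and $y1_A(x)$, where $A,B$ are level sets of the generating functions. On a sample these functions can be counted, so nothing has to be approximated. Second, after the empirical and the true second moments are subtracted, the estimation error has a finite exponential moment, so nothing has to be truncated. Beyond basic probability, the only result we quote is Sauer's lemma.

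The individual devices are known. The double sample and the exchange argument go back to Vapnik and Chervonenkis (1971). Controlling the quadratic risk through pairwise products and the $\ell^1$-norm of the coefficients is as in Juditsky and Nemirovski (2000) and Greenshtein and Ritov (2004). Baraud (2016) avoids entropy for bounded classes by counting level sets one level at a time. Our treatment of a finite maximum is the usual one, as in Massart (2000). For compensation by second moments see Panchenko (2003), Bercu and Touati (2008), and Liang, Rakhlin, and Sridharan (2015). Our contribution is to combine these devices into a short and complete proof.

We now describe the model. Let $(X_j,Y_j)$, $j\ge1$, be independent copies of a random vector $(X,Y)$ in $\mathbb R^k\times\mathbb R$ with law $P$. Let $N$ be a nonnegative integer valued random variable independent of this sequence, and put $\Phi=\sum_{j=1}^N\varepsilon_{(X_j,Y_j)}$. We exclude the case $N=0$ a.s., in which there are no data. Independent copies of this construction give the observations $\Phi_i=\sum_{j=1}^{N_i}\varepsilon_{(X_{ij},Y_{ij})}$. The regression function $m(x)=\mathbb E(Y\mid X=x)$ is estimated by

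$$\widehat m_n\in\underset{f\in\mathcal F_n}{\arg\min}\ \sum_{i=1}^n\sum_{j=1}^{N_i}(Y_{ij}-f(X_{ij}))^2. \tag{1.1}$$

Like Döhler and Rüschendorf, we suppose that the minimum is attained. Estimators are understood to be jointly measurable in the data and in $x$. Remark 3.4 comments on both conventions. The assumption on the function class is also theirs.

**Condition A)**

1) $\mathcal F$ is dense in $L^2(\mu)$ for every probability measure $\mu$ on $\mathbb R^k$.

2) $\mathcal F$ is the linear span of a VC-class $\mathcal F_0$ of measurable functions $g:\mathbb R^k\to[0,1]$. That is, for some $d\in\mathbb N$ the subgraphs $\{(x,a):a<g(x)\}$, $g\in\mathcal F_0$, shatter no set of more than $d$ points.

The motivating examples are neural nets and radial basis function nets. The sieves are formed from the classes

$$\mathcal F(\beta,K)=\Big\{\sum_{j=1}^Kc_jg_j:\ g_j\in\mathcal F_0,\ |c_j|\le\beta\Big\},\qquad \beta>0,\ K\in\mathbb N. \tag{1.2}$$

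From now on $\mu$ is the law of $X$ and $\|\cdot\|$ is the norm of $L^2(\mu)$.

## 2 Universal consistency of the sieved least squares estimator

This section contains the main theorem and reduces it to a one-sided bound on the estimation error.

**Theorem 2.1 (Universal strong consistency)** *Assume Condition A). Let $\mathcal F_n=\mathcal F(\beta_n,K_n)$, where $\beta_n\uparrow\infty$, $K_n\uparrow\infty$ and*

$$(K_n\beta_n)^4\,\frac{\log n}{n}\to0. \tag{2.1}$$

*Then $\mathcal F_n\uparrow\mathcal F$, and for every $N$ as above and every $(X,Y)$ with $\mathbb EY^2<\infty$,*

$$\int(\widehat m_n-m)^2\,d\mu\to0\qquad\text{a.s.}$$

The choice $\beta_n=K_n=\lceil n^{1/9}\rceil$ satisfies (2.1), so the theorem contains Theorem 2.1 of Döhler and Rüschendorf (2003). The assertion $\mathcal F_n\uparrow\mathcal F$ is immediate, because (1.2) allows zero coefficients.

We begin by pooling the points. Put $s_n=N_1+\dots+N_n$. The strong law for the indicators $1\{N_i\ge1\}$ shows that almost surely

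$$\liminf_{n\to\infty}s_n/n>0. \tag{2.2}$$

The counts are independent of the array $((X_{ij},Y_{ij}))_{i,j\ge1}$. By Fubini's theorem it suffices to prove Theorem 2.1 for each fixed sequence of counts satisfying (2.2). We fix such a sequence and disregard the finitely many $n$ with $s_n<2$.

Listing the points $(X_{ij},Y_{ij})$, $j\le N_i$, in lexicographic order of $(i,j)$ gives an iid sequence $Z_1,Z_2,\dots$ with law $P$. Write

$$Pu=\int u\,dP,\qquad P_su=\frac1s\sum_{i=1}^su(Z_i),\qquad q_f(x,y)=f(x)^2-2yf(x).$$

Since $q_f(x,y)=(y-f(x))^2-y^2$, the estimator $\widehat m_n$ minimizes $P_{s_n}q_f$ over $\mathcal F_n$. Conditioning on $X$ gives

$$Pq_f=\|f-m\|^2-\|m\|^2,\qquad f\in\mathcal F. \tag{2.3}$$

**Lemma 2.2** *We have $\|\widehat m_n-m\|\to0$ a.s., provided that*

$$\limsup_{n\to\infty}\,(P-P_{s_n})q_{\widehat m_n}\le0\qquad\text{a.s.} \tag{2.4}$$

**Proof:** A fixed $f\in\mathcal F$ lies in $\mathcal F_n$ for all large $n$. By (2.4), the minimizing property and the strong law,

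$$\limsup_n Pq_{\widehat m_n}\le\limsup_nP_{s_n}q_{\widehat m_n}\le\lim_nP_{s_n}q_f=Pq_f\qquad\text{a.s.}$$

By (2.3) this says that $\limsup_n\|\widehat m_n-m\|\le\|f-m\|$ a.s. Now let $f$ run through a sequence in $\mathcal F$ converging to $m$ in $L^2(\mu)$. □

## 3 An exponential bound for the empirical risk

The VC property enters the proof of (2.4) only through the following counting lemma.

**Lemma 3.1 (Sauer (1972))** *A class of sets that shatters no set of more than $d$ points has at most $\sum_{j=0}^d\binom rj\le(r+1)^d$ different intersections with a set of $r$ points.*

We apply it to the subgraphs and the points $(x_1,a),\dots,(x_r,a)$. It shows that, for each fixed level $a$, the functions $1\{g>a\}$, $g\in\mathcal F_0$, have at most $(r+1)^d$ different restrictions to $\{x_1,\dots,x_r\}$.

For the next two statements fix $\beta,t>0$ and $K,s\in\mathbb N$, and put

$$\Gamma=(K\beta+1)^2,\qquad M_s=4(2s+1)^{2d},\qquad v(x,y)=1+y^2.$$

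The first statement is deterministic.

**Lemma 3.2 (Averaging over signs)** *Let $z_1,\dots,z_s,z_1',\dots,z_s'\in\mathbb R^k\times\mathbb R$. For $\sigma\in\{-1,1\}^s$ define*

$$\ell_\sigma(u)=t\sum_{i=1}^s\sigma_i\big(u(z_i')-u(z_i)\big),\qquad V=t^2\sum_{i=1}^s\big(v(z_i')+v(z_i)\big).$$

*Then for every choice of functions $f^\sigma\in\mathcal F(\beta,K)$,*

$$2^{-s}\sum_\sigma\exp\big\{\ell_\sigma(q_{f^\sigma})/\Gamma\big\}\le M_s\,e^V. \tag{3.1}$$

**Proof:** For each function $f=f^\sigma$ fix a representation $f=\sum_jc_jg_j$ as in (1.2). For $a,b\in[0,1]$ put

$$q_f^{ab}(x,y)=\sum_{j,l}c_jc_l\,1\{g_j(x)>a\}1\{g_l(x)>b\}-2\sum_jc_j\,y\,1\{g_j(x)>a\}. \tag{3.2}$$

Since $g=\int_0^11\{g>a\}\,da$ for $g\in\mathcal F_0$, we have $q_f=\int_0^1\!\int_0^1q_f^{ab}\,da\,db$. By the linearity of $\ell_\sigma$ and Jensen's inequality, it suffices to prove (3.1) with $q^{ab}_{f^\sigma}$ in place of $q_{f^\sigma}$, for fixed $a,b$.

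Let $U$ be the set of restrictions to the $2s$ given points of the functions

$$\pm1\{g(x)>a\}1\{h(x)>b\},\qquad\pm y\,1\{g(x)>a\},\qquad g,h\in\mathcal F_0.$$

Then $U=-U$, and $u^2\le v$ for $u\in U$. Lemma 3.1 gives $|U|\le2(2s+1)^{2d}+2(2s+1)^d\le M_s$. The absolute values of the coefficients in (3.2) sum to at most $(K\beta)^2+2K\beta\le\Gamma$, so

$$\ell_\sigma(q_{f^\sigma}^{ab})/\Gamma\le\max_{u\in U}|\ell_\sigma(u)|=\max_{u\in U}\ell_\sigma(u).$$

Consequently

$$\begin{aligned}
2^{-s}\sum_\sigma\exp\big\{\ell_\sigma(q^{ab}_{f^\sigma})/\Gamma\big\}
&\le\sum_{u\in U}2^{-s}\sum_\sigma e^{\ell_\sigma(u)}\\
&=\sum_{u\in U}\prod_{i=1}^s\cosh\big(tu(z_i')-tu(z_i)\big)\ \le\ M_s\,e^V.
\end{aligned}$$

The last step uses $\cosh(\xi-\eta)\le e^{(\xi-\eta)^2/2}\le e^{\xi^2+\eta^2}$ and $u^2\le v$. □

**Proposition 3.3 (Exponential moment bound)** *Let $\mathbb EY^2<\infty$, and let $\widehat f$ be any estimator based on $Z_1,\dots,Z_s$ with values in $\mathcal F(\beta,K)$. Put*

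$$R=\frac{st}{\Gamma}\,(P-P_s)q_{\widehat f}-st^2\,(P+P_s)v.$$

*Then $\mathbb Ee^R\le M_s$.*

**Proof:** Let $(Z_1',\dots,Z_s')$ be an independent copy of $(Z_1,\dots,Z_s)$, and form $\ell_\sigma$ and $V$ from these $2s$ points. Put

$$T=\frac t\Gamma\sum_{i=1}^s\big(q_{\widehat f}(Z_i')-q_{\widehat f}(Z_i)\big)-V.$$

This variable is integrable because $|q_{\widehat f}|\le\Gamma v$, and $R=\mathbb E(T\mid Z_1,\dots,Z_s)$. Hence $\mathbb Ee^R\le\mathbb Ee^T$ by Jensen's inequality.

Given $\sigma\in\{-1,1\}^s$, exchange $Z_i$ and $Z_i'$ for all $i$ with $\sigma_i=-1$. This preserves the joint law of the $2s$ points and the value of $V$. It turns $T$ into $\ell_\sigma(q_{f^\sigma})/\Gamma-V$, where $f^\sigma$ is the estimator computed from the new first sample. Averaging over $\sigma$ and applying Lemma 3.2 to each realization, we obtain

$$\mathbb Ee^T=\mathbb E\Big[e^{-V}\,2^{-s}\sum_\sigma\exp\big\{\ell_\sigma(q_{f^\sigma})/\Gamma\big\}\Big]\le M_s.\qquad\square$$

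**Proof of Theorem 2.1:** Let $R_n$ be the variable in Proposition 3.3 for

$$\widehat f=\widehat m_n,\qquad s=s_n,\qquad t=\sqrt{(\log s)/s},\qquad \Gamma=\Gamma_n=(K_n\beta_n+1)^2.$$

Markov's inequality gives $\mathbb P\big(R_n>\log(s^2M_s)\big)\le s_n^{-2}$, which is summable in $n$ by (2.2). By the Borel–Cantelli lemma, almost surely $R_n\le\log(s^2M_s)$ for all large $n$. Since $st^2=\log s$, this inequality reads

$$(P-P_s)q_{\widehat m_n}\le\Gamma_n\sqrt{\frac{\log s}{s}}\ \Big[(P+P_s)v+\frac{\log(s^2M_s)}{\log s}\Big].$$

By the strong law, the bracket converges a.s. to $2Pv+2d+2<\infty$. By (2.2), the factor in front of it is $O\big((K_n\beta_n)^2\sqrt{(\log n)/n}\big)$, and this tends to zero by (2.1). Thus (2.4) holds, and Lemma 2.2 completes the proof. □

**Remark 3.4** *a) The minimum in (1.1) need not be attained. If $\widehat m_n$ comes within $o(n)$ of the infimum, then by (2.2) only a term $o(1)$ is added in the proof of Lemma 2.2.*

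*b) No measurability of suprema over $\mathcal F_n$ was used. If one assumes such measurability instead, as is customary in empirical process theory, the proof covers every selection of minimizers. Replace $R$ and $T$ by the suprema of the same expressions over $f\in\mathcal F(\beta,K)$, so that $R\le\mathbb E(T\mid Z_1,\dots,Z_s)$. Inequality (3.1) remains true with a supremum over $f$ in each summand, because the $f^\sigma$ are arbitrary. The rest is unchanged.*
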